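\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\lcm}{lcm}
\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle#1,\,#2\rangle}
\def\cG{{\cal G}} \def\cN{{\cal N}} \def\cP{{\cal P}} \def\cS{{\cal S}} \def\cK{{\cal K}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf The precision of exact projection onto the ordered weighted $\ell_1$ norm ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semismooth Newton method of Li and Li projects onto the ordered weighted $\ell_1$ (OWL1) norm ball, and it becomes exact once an iterate is close enough to the solution. For integer data, we determine how close this is and how many digits the solution has. For every integer weight vector, the worst cases of both quantities are given, up to polynomial factors, by one arithmetic invariant of the weights. The maximum of this invariant in dimension $n$ is Landau's function. For polynomially bounded integer data, the projection therefore needs $\Theta(\sqrt{n\log n})$ bits per entry in the worst case, while the proximal mapping needs $O(\log n)$. Listing the entries as fractions takes $n^{3/2+o(1)}$ bit operations in the worst case, and the semismooth Newton method attains this bound. We also show that Gaussian test problems, rounded to integers at suitable scales, need $n^{1/2-o(1)}$ bits per nonzero entry with high probability.
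\end{abstract}

\noindent\textbf{Keywords:} Euclidean projector, ordered weighted $\ell_1$ norm ball, finite termination, bit complexity, Landau's function

\medskip
\noindent\textbf{AMS subject classifications:} 90C20, 90C60, 68Q17

\section{Introduction}

Let $C:=\{x\in\Re^n\mid x_1\ge\cdots\ge x_n\ge0\}$ with $n\ge2$. A nonzero $\lambda\in C$ defines the OWL1 norm $\kappa_\lambda(x):=\sum_i\lambda_i|x|^\downarrow_i$, where $|x|^\downarrow$ lists the absolute values of the entries of $x$ from largest to smallest. We study the projection onto the ball $\Delta_\tau:=\{x\mid\kappa_\lambda(x)\le\tau\}$,
\begin{equation}\label{prob}
x^*=\Pi_{\Delta_\tau}(b):=\argmin_x\Big\{\tfrac12\norm{x-b}^2\ \Big|\ \kappa_\lambda(x)\le\tau\Big\}.
\end{equation}
After a signed permutation we may take $b\in C$, and we assume $0<\tau<\inprod{\lambda}{b}$. We call $(\lambda,b,\tau)$ an \emph{integer instance} if all its entries are integers. Fixed-point data take this form after scaling.

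The proximal mapping of $\kappa_\lambda$ is computed by sorting and one call of the pool adjacent violators algorithm (PAVA) \cite{Bogdan}. Zeng and Figueiredo \cite{ZF} reduced \eqref{prob} to a root search over such calls, and Wu and Ding \cite{WD} recently developed this approach for more general polyhedra. Davis \cite{Davis} gave an exact algorithm with $O(n\log n)$ arithmetic operations, which matches the count for the proximal mapping. Special cases are treated in \cite{Condat,RC}. Li and Li \cite{LL} proposed a semismooth Newton method, {\sc Ssn}, and proved that it is exact in one step from some neighborhood of the dual solution. They also constructed a generalized Jacobian of $\Pi_{\Delta_\tau}$ whose first order expansion is exact on some neighborhood of $b$. The sizes of these neighborhoods are not estimated in \cite{LL}.

These operation counts charge unit cost for arithmetic on real numbers. For the proximal mapping this hides little, since on integer data its entries have denominators at most $n$. An approximation with error below $1/(2n^2)$ can then be rounded to the exact answer, a device used for submodular base polytopes by Moondra, Mortagy and Gupta \cite{MMG}. For \eqref{prob} with polynomially bounded integer data, Cramer's rule gives an upper bound of $O(n\log n)$ bits per entry. We know of no earlier lower bound of more than logarithmic order.

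In this paper, we close this gap for every integer weight vector. Cut $\{1,\dots,n\}$ into intervals, average $\lambda$ on each, and let $D(\lambda)$ be the largest least common denominator that the averages can have. Our results are as follows.
\begin{enumerate}
\item Up to factors polynomial in $n\lambda_1$, the largest denominator of an entry of $x^*$ over all integer $(b,\tau)$ is $D(\lambda)$, and the smallest radius of one-step termination is $1/D(\lambda)$. When $D(\lambda)>n$, the exact Jacobian expansion can fail at relative distance at most $n/D(\lambda)$ from $b$ (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item The maximum of $D(\lambda)$ is Landau's function $g(n)=\exp((1+o(1))\sqrt{n\ln n})$. It is reached by adding $0$ or $1$ to each entry of any strictly decreasing integer weight vector (Theorem \ref{thm:D}).
\item For polynomially bounded integer data, listing $x^*$ as $n$ fractions takes $n^{3/2+o(1)}$ bit operations in the worst case, and {\sc Ssn} attains this. A deterministic streaming algorithm that only decides whether $x_n^*=0$ needs the product of its passes and its memory to be $\Omega(\sqrt{n\log n})$ bits (Theorems \ref{thm:bit} and \ref{thm:stream}).
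\item Denominators of size $\exp(n^{1/2-o(1)})$ occur with high probability for the Gaussian test problems of \cite{LL}, when these are rounded to integers at suitable scales (Theorem \ref{thm:random}).
\end{enumerate}
Our examples use blocks of pairwise coprime lengths. This device goes back to Landau \cite{Landau} and is familiar from the theory of unary automata \cite{Chrobak}.

Section \ref{sec:pre} collects the facts that we need. Section \ref{sec:prec} determines the precision for a given weight vector, Section \ref{sec:cost} derives the complexity bounds, and Section \ref{sec:random} treats random data. Two auxiliary lemmas are proved in the Appendix.

We write $\den(r)$ for the denominator of a rational number $r$ in lowest terms. For a vector $v$ and a nonempty index set $G$, we put $v(G):=\sum_{i\in G}v_i$ and $\bar v_G:=v(G)/|G|$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$.

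\section{Preliminaries}\label{sec:pre}

A \emph{pattern} is a sequence $\cG=(G_1,\dots,G_m)$ of consecutive nonempty intervals, called blocks, that partition an initial segment of $\{1,\dots,n\}$. The pattern of $x\in C$ consists of the maximal intervals on which $x$ is constant and positive. Let $H_\cG$ be the orthogonal projector that averages a vector on each block and sets its other entries to zero. Put
\[
M_\cG:=\norm{H_\cG\lambda}^2=\inprod{H_\cG\lambda}{\lambda}=\sum_{G\in\cG}\frac{\lambda(G)^2}{|G|}.
\]
For integer $\lambda$ and nonempty $\cG$, we have $1/n\le M_\cG\le n\lambda_1^2$.

The cone $C$ is generated by the indicator vectors of the initial segments. Hence, with $x_{n+1}:=0$, a vector $x\in C$ equals $\Pi_C(z)$ if and only if
\begin{equation}\label{kkt}
\sum_{i\le k}(z_i-x_i)\le0\quad\text{for all }k,\quad\text{with equality whenever }x_k>x_{k+1}.
\end{equation}
In particular, $\Pi_C(z)=H_\cG z$, where $\cG$ is the pattern of $\Pi_C(z)$. Define
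\[
x(t):=\Pi_C(b-t\lambda),\qquad f(t):=\inprod{\lambda}{x(t)}-\tau .
\]
For $t\ge0$, $x(t)$ is the proximal point of $t\kappa_\lambda$ at $b$. If $\lambda,b,t$ are integral, its entries thus have denominators at most $n$. The function $f$ has a unique zero $t^*>0$, and $x^*=x(t^*)$ \cite[Section 3]{LL}. If $x(t)$ has pattern $\cG$, we put $M(t):=M_\cG$, and then
\begin{equation}\label{affine}
f(t)=\inprod{H_\cG\lambda}{b}-tM_\cG-\tau .
\end{equation}

The next lemma records the monotone merging of blocks that underlies the algorithm of Davis \cite{Davis}. A proof is included in the Appendix.

\begin{lemma}\label{lem:path}
There are breakpoints $0=t_0<t_1<\dots<t_r$ such that the pattern of $x(t)$ is constant and nonempty on each $[t_{k-1},t_k)$, and $x(t)=0$ for $t\ge t_r$. At a positive breakpoint, the pattern changes only in that adjacent blocks whose values meet are merged, and blocks whose value reaches zero are removed. The function $f$ is convex on $[0,\infty)$, with right derivative $-M(t)$. For an integer instance, $\den(t_k)\le n^2\lambda_1$ for all $k$.
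\end{lemma}

The dual variable in \cite{LL} is $y=-t$, and the dual objective satisfies $\phi'(-t)=f(t)$. When $x(t)\ne0$, Algorithm {\sc Ssn} proposes the Newton point
\[
\cN(t):=t+f(t)/M(t)
\]
and applies an Armijo line search to $\phi$ with parameter in $(0,1/2)$.

\begin{definition}
The \emph{termination radius} $\rho$ of an instance is the supremum of all $\delta\ge0$ such that $M(t)>0$ and $\cN(t)=t^*$ whenever $|t-t^*|<\delta$.
\end{definition}

The finite termination theorem \cite[Theorem 2]{LL} rests on the fact that $\rho>0$. The generalized Jacobian $\cS$ of \cite[Section 4]{LL} has a similar local property. By \cite[Proposition 6]{LL}, all $b'$ in some neighborhood of $b$ satisfy
\begin{equation}\label{expansion}
\Pi_{\Delta_\tau}(b')-\Pi_{\Delta_\tau}(b)=S(b'-b),\qquad\forall\,S\in\cS(b').
\end{equation}
We need only one element of $\cS(b')$. If $b'\in C\setminus\Delta_\tau$ and its projection has pattern $\cG$, then by \cite[Lemma 3]{LL},
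\begin{equation}\label{jac}
H_\cG-M_\cG^{-1}(H_\cG\lambda)(H_\cG\lambda)^T\in\cS(b').
\end{equation}

Finally, Landau's function $g(n)$ is the largest least common multiple of positive integers whose sum is at most $n$. Equivalently, it is the largest product of powers of distinct primes whose sum is at most $n$. Landau \cite{Landau} proved that
\begin{equation}\label{landau}
\ln g(n)=(1+o(1))\sqrt{n\ln n}.
\end{equation}

\section{The precision needed for solving (\ref{prob})}\label{sec:prec}

In this section, we show that the denominators of $x^*$ and the termination radius are governed by the following quantity.

\begin{definition}
For a nonzero integer vector $\lambda\in C$, let
\[
D(\lambda):=\max_{\cG}\ \lcm\{\den(\bar\lambda_G)\mid G\in\cG\},
\]
where the maximum is over all nonempty patterns.
\end{definition}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Every integer instance satisfies
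\[
\den(x_i^*)\le(n\lambda_1)^2D(\lambda)\quad(1\le i\le n),\qquad
\rho\ge\frac1{(n\lambda_1)^3D(\lambda)} .
\]
\end{theorem}

\begin{proof}
Let $\cG$ be the pattern of $x^*$. There is a positive integer $L\le D(\lambda)$ for which $LH_\cG\lambda$ is integral. By \eqref{affine},
\[
t^*=\frac{\inprod{LH_\cG\lambda}{b}-L\tau}{\inprod{LH_\cG\lambda}{\lambda}},
\]
so $\den(t^*)\le n\lambda_1^2D(\lambda)$. Each nonzero entry of $x^*$ equals $(b(G)-t^*\lambda(G))/|G|$ for a block $G$. This gives the first bound.

By Lemma \ref{lem:path}, every breakpoint other than $t^*$ is at distance at least $\delta:=((n\lambda_1)^3D(\lambda))^{-1}$ from $t^*$. Note that $0<t^*<t_r$. If $0<|t-t^*|<\delta$, then $t\in(0,t_r)$ is not a breakpoint, and none lies strictly between $t$ and $t^*$. So $f$ is affine between these points with slope $-M(t)<0$, and $\cN(t)=t^*$.
\end{proof}

\subsection{A matching family of examples}

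We build an instance whose last block reaches zero at an integer time $T$. The other blocks let us prescribe the fractional part of $f(T)$.

Fix a nonzero integer $\lambda\in C$ and a pattern $\cG=(G_1,\dots,G_m)$ with $m\ge2$ and $\lambda(G_m)>0$. Write $\bar\lambda_j:=\bar\lambda_{G_j}$ and $T:=n^2$. Choose integers $0\le a_j<\den(\bar\lambda_j)$ for $j<m$, and put $a_m:=0$. Define $w$ and $b$ to be zero outside the blocks. On $G_j$, let
\begin{equation}\label{construct}
w_i:=2(m-j)+\frac{a_j}{|G_j|},\qquad b(G_j):=w(G_j)+T\lambda(G_j).
\end{equation}
Here $b$ restricted to $G_j$ is the nonincreasing integer vector with this sum whose entries differ by at most one.

\begin{lemma}\label{lem:construct}
We have $b\in C$, $b_1\le2n^2\lambda_1$, and
\begin{equation}\label{path}
x(T-s)=w+sH_\cG\lambda\qquad(0\le s\le1).
\end{equation}
The pattern of $w$ is $\cG':=(G_1,\dots,G_{m-1})$. Moreover, $M_\cG\ge\bar\lambda_1\ge1$, $\inprod{\lambda}{w}\ge2$, and $\inprod{\lambda}{w}\equiv\sum_{j<m}a_j\bar\lambda_j\pmod1$.
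\end{lemma}

\begin{proof}
Since $0\le a_j<|G_j|$, the values of $w$ on consecutive blocks drop by more than one. So do the block means of $b$. Hence $b\in C$ and $b_1\le T\lambda_1+2n\le2n^2\lambda_1$, and $w$ has pattern $\cG'$. Since $\lambda(G_m)>0$, we have $\lambda_i\ge1$ on $G_1$. The three assertions in the last sentence follow from this and \eqref{construct}.

To prove \eqref{path}, put $t=T-s$, $z=b-t\lambda$ and $x=w+sH_\cG\lambda\in C$. We check \eqref{kkt}. For $i\in G_j$,
\[
z_i-x_i=(b_i-\bar b_{G_j})-t(\lambda_i-\bar\lambda_j),
\]
and these numbers sum to zero over $G_j$. If $\lambda$ is constant on $G_j$, then $a_j=0$, so $b$ is constant there and they all vanish. Otherwise, let $I$ be a nonempty proper initial part of $G_j$. Then $\sum_{i\in I}(\lambda_i-\bar\lambda_j)$ is a positive integer multiple of $1/|G_j|$, and therefore
\[
\sum_{i\in I}(z_i-x_i)\le(n-1)-\frac{n^2-1}{n}<0 .
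\]
Beyond $G_m$, we have $z_i-x_i=-t\lambda_i\le0$. As $x$ decreases only at the ends of blocks, \eqref{kkt} holds.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\lambda\in C$ be a nonzero integer vector with $D:=D(\lambda)>n$. There is an integer instance with these weights, $b_1\le2n^2\lambda_1$ and $\tau\le2n^2\lambda_1$, that has the following properties.
\begin{enumerate}
\item[(i)] We have $x_i^*>0$ whenever $\lambda_i>0$. Every nonzero entry of $x^*$ has denominator at least $D/n^2$, and some entry lies in $(0,n/D]$.
\item[(ii)] The point $T=n^2$ satisfies $0<T-t^*\le n/D$ and
\[
|\cN(T)-t^*|\ge\frac{D}{n^2}\,|T-t^*|^2 .
\]
In particular, $\rho\le n/D$.
\item[(iii)] The expansion \eqref{expansion} fails at $b'=(1+\varepsilon)b$ for some $0<\varepsilon\le n/D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a pattern attaining $D$. Append a block if needed so that it covers $\{1,\dots,n\}$, and then delete the blocks on which $\lambda$ vanishes. The resulting pattern $\cG$ still attains $D$, covers the support of $\lambda$, and has $\lambda(G_m)>0$. Since $D>n$, we have $m\ge2$. Put
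\[
E:=\lcm\{\den(\bar\lambda_j)\mid j<m\}\ge D/n .
\]
The numbers $\bar\lambda_j$ with $j<m$ generate the cyclic subgroup of order $E$ in $\mathbb Q/\mathbb Z$. We can therefore choose the $a_j$ so that $\sum_{j<m}a_j\bar\lambda_j\equiv-1/E\pmod1$. By Lemma \ref{lem:construct},
\[
\tau:=\inprod{\lambda}{w}+1/E
\]
is an integer. Since $w_1<2n$, it satisfies $2\le\tau\le2n^2\lambda_1$. Write $M:=M_\cG$ and $M':=M_{\cG'}$. By \eqref{path}, $f(T-s)=sM-1/E$ for $0\le s\le1$. As $M\ge1$,
\begin{equation}\label{solution}
t^*=T-\frac1{EM},\qquad x_i^*=w_i+\frac{\bar\lambda_j}{EM}\quad(i\in G_j).
\end{equation}
Also $f(0)\ge f(T-1)>0$, so $\tau<\inprod{\lambda}{b}$ as required.

(i) Since $0<\bar\lambda_j\le M$, we have $0<x_i^*-w_i\le1/E$ on every block, and $x^*$ vanishes elsewhere. Because $\den(w_i)\le n$, this forces $\den(x_i^*)\ge E/n\ge D/n^2$. On $G_m$ we have $w_i=0$, so $0<x_i^*\le n/D$.

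(ii) The first claim follows from \eqref{solution}. Since $x(T)=w$ has pattern $\cG'$, we have $\cN(T)=T-1/(EM')$. Moreover, $M-M'=\lambda(G_m)^2/|G_m|\ge1/n$. Hence
\[
\frac{|\cN(T)-t^*|}{|T-t^*|^2}=E\,(M-M')\,\frac{M}{M'}\ge\frac{E}{n}\ge\frac D{n^2}.
\]

(iii) Let $\varepsilon:=1/(E\tau-1)\le1/E$. Then $\tau/(1+\varepsilon)=\inprod{\lambda}{w}$, so homogeneity gives $\Pi_{\Delta_\tau}(b')=(1+\varepsilon)w$. Let $S$ be the matrix \eqref{jac} for the pattern $\cG'$. Its rows indexed by $G_m$ vanish. For $i\in G_m$, the $i$th entry of the right side of \eqref{expansion} is thus zero, while that of the left side is $-x_i^*\ne0$.
\end{proof}

If $D(\lambda)\le n$, then Theorem \ref{thm:upper} is again sharp up to polynomial factors. Indeed, denominators are at least one, and every integer instance with $\tau=1$ has $\rho\le t_r-t^*\le n$.

\subsection{The size of $D(\lambda)$}

The most familiar weights have small $D(\lambda)$. If the integers $\lambda_i$ form an arithmetic progression, as for the $\ell_1$ and OSCAR norms, then $2\bar\lambda_G$ is always an integer and $D(\lambda)\le2$. If $\lambda$ takes $d$ distinct values, then it is nonconstant on at most $d-1$ blocks, so $D(\lambda)\le n^{d-1}$. This covers the $\ell_\infty$ and Ky Fan $k$-norms. For strictly decreasing weights, however, a small value of $D(\lambda)$ does not survive a perturbation of the last digit.

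\begin{theorem}\label{thm:D}
We always have $D(\lambda)\le g(n)$. If $\lambda^0\in C$ is a strictly decreasing integer vector, then
\begin{enumerate}
\item[(i)] $D(\lambda^0+e)=g(n)$ for some $e\in\{0,1\}^n$;
\item[(ii)] $\ln D(\lambda^0+e)=(1+o(1))\sqrt{n\ln n}$ w.h.p.\ for uniformly random $e\in\{0,1\}^n$, uniformly in $\lambda^0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound holds because $\den(\bar\lambda_G)$ divides $|G|$. Note that $\lambda:=\lambda^0+e$ lies in $C$ for every $e\in\{0,1\}^n$.

For (i), take a pattern whose block lengths are the prime powers in the factorization of $g(n)$. On a block $G$ of length $p^k$, set one entry of $e$ to $1$ if $p$ divides $\lambda^0(G)$. Set all other entries of $e$ to $0$. Then $p\nmid\lambda(G)$, so $\den(\bar\lambda_G)=p^k$.

For (ii), let $P$ be the largest prime with $\sum_{p\le P}p\le n$, and take one block of each prime length $p\le P$. By the prime number theorem, both $P$ and $\sum_{p\le P}\ln p$ equal $(1+o(1))\sqrt{n\ln n}$. On the block $G$ of length $p$, the sum $e(G)$ is binomial and takes each value with probability at most $p^{-1/2}$. Thus $p$ divides $\lambda(G)$ with probability at most $2p^{-1/2}$. The expected sum of $\ln p$ over the primes lost in this way is $O(\sqrt P\ln P)=o(\sqrt n)$. Markov's inequality and \eqref{landau} complete the proof.
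\end{proof}

Taking $\lambda^0=(n,n-1,\dots,1)$ gives an instance in Theorem \ref{thm:lower} whose data are at most $3n^3$. Together with Theorem \ref{thm:upper}, this determines the worst case.

\begin{corollary}\label{cor}
Fix $a\ge4$, and consider the integer instances whose entries are at most $n^a$. The maxima of $\max_i\den(x_i^*)$ and of $1/\rho$ over these instances are both within a factor $n^{O(1)}$ of $g(n)$. In particular, both equal $\exp((1+o(1))\sqrt{n\ln n})$.
\end{corollary}

\begin{remark}
The effect appears in modest dimension. The primes up to $53$ have sum $381$ and product greater than $10^{19}$. Use them as block lengths, add a last block of length one, and choose the weights as in Theorem \ref{thm:D}(i). The proof of Theorem \ref{thm:lower} gives an instance with $n=382$ and $0<x_n^*<10^{-19}$. The point $T$ has residual $|f(T)|<10^{-19}$, far below the tolerance $10^{-12}$ used in \cite{LL}, but $x(T)$ has the wrong support.
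\end{remark}

\section{The cost of exact computation}\label{sec:cost}

We next show that {\sc Ssn} has nearly optimal bit complexity. The iteration count uses Radzik's argument for the discrete Newton method \cite{Radzik}.

\begin{theorem}\label{thm:bit}
Fix $a\ge4$, and consider the integer instances whose entries are at most $U=n^a$.
\begin{enumerate}
\item[(i)] Every algorithm that lists the entries of $x^*$ as $n$ fractions, with numerators and denominators in binary, needs $\Omega(n^{3/2}\sqrt{\log n})$ bit operations in the worst case.
\item[(ii)] Algorithm {\sc Ssn}, started at zero and run in exact rational arithmetic, reaches $t^*$ in $O(\log n)$ iterations. It can be implemented to produce such a list in $n^{3/2}(\log n)^{O(1)}$ bit operations.
\end{enumerate}
\end{theorem}

\begin{proof}
The instance used for Corollary \ref{cor} has $\lambda_n>0$. By Theorem \ref{thm:lower}(i), all $n$ entries of $x^*$ have denominator at least $g(n)/n^2$. This proves (i).

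For (ii), let $0\le s<t^*$ and $d:=f(s)/M(s)$. Convexity gives $f(s+u)\ge f(s)-M(s)u$ for $u\ge0$. Hence $s+d\le t^*$, and the dual objective decreases by $\int_s^{s+d}f\ge f(s)d/2$. So the line search accepts the unit step, and the iterates are $s_0=0$ and $s_{j+1}=\cN(s_j)\le t^*$.

Convexity also gives $f(s_j)\ge f(s_{j+1})+M(s_{j+1})(s_{j+1}-s_j)$. For $s_j<t^*$ this reads
\[
\frac{f(s_{j+1})}{f(s_j)}+\frac{M(s_{j+1})}{M(s_j)}\le1 .
\]
Each step therefore divides $f(s_j)M(s_j)$ by at least four. Since $M(t)\ge1/n$ on $[0,t^*]$,
\[
t^*-s_j\le n^2f(s_j)M(s_j)\le4^{-j}n^4U^4 .
\]
By Lemma \ref{lem:path}, distinct breakpoints are at least $(n^2U)^{-2}$ apart. After $O(\log n)$ steps, the interval $[s_j,t^*]$ thus contains at most one. A step that misses $t^*$ must pass a breakpoint, so two more steps suffice.

By \eqref{affine}, $s_{j+1}=(\inprod{H_\cG\lambda}{b}-\tau)/M_\cG$, where $\cG$ is the pattern of $x(s_j)$. Multiplying above and below by the least common multiple of the block lengths expresses $s_{j+1}$ as a quotient of integers with $O(\sqrt{n\log n})$ bits. In PAVA, store each block through $b(G)$, $\lambda(G)$ and $|G|$. Then a PAVA call, the formation of the next iterate, and the final output each take $O(n)$ operations on such integers. Each operation is an addition, a comparison, or a multiplication or division by an integer with $O(\log n)$ bits. This proves (ii).
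\end{proof}

In comparison, the proximal mapping takes $n(\log n)^{O(1)}$ bit operations on such data. Part (i) depends on the output format, since $t^*$ and the pattern describe $x^*$ in $O(n)$ bits. Our next bound concerns a single output bit.

A \emph{streaming algorithm} reads the sorted vector $b$ in $p$ passes, each running forward or backward. It keeps $s$ bits of memory between consecutive entries. It knows $\lambda$, $\tau$ and its position for free, and its computation is unrestricted. By \eqref{kkt}, the last entry of $x(t)$ is positive exactly when all suffix sums of $b-t\lambda$ are positive. For the proximal mapping on polynomially bounded integer data, one pass and $O(\log n)$ bits therefore decide whether the last entry vanishes.

\begin{theorem}\label{thm:stream}
For all large $n$, there are integer $\lambda$ and $\tau$, with $\lambda_1\le n+1$ and $\tau\le3n^3$, for which the following holds. Every deterministic streaming algorithm that decides whether $x_n^*=0$ on all integer instances $(\lambda,b,\tau)$ with $b_1\le3n^3$ has $ps=\Omega(\sqrt{n\log n})$.
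\end{theorem}

\begin{proof}
We use the standard fooling set for comparing two numbers. Let $h:=\lfloor(n-1)/2\rfloor$ and $E:=g(h)$. Partition each of $\{1,\dots,h\}$ and $\{h+1,\dots,2h\}$ into blocks whose lengths are the prime powers in $E$, together with singletons. Let $G_m:=\{2h+1,\dots,n\}$. As in Theorem \ref{thm:D}(i), perturb $(n,\dots,1)$ to a vector $\lambda$ with $\den(\bar\lambda_j)=|G_j|$ for all $j<m$.

In each half, the block means generate the subgroup of order $E$ in $\mathbb Q/\mathbb Z$. For each $k\in\{0,\dots,E-1\}$, choose the $a_j$ of the first half so that this half contributes $u_k+k/E$ to $\inprod{\lambda}{w}$, with $u_k$ an integer. Likewise, choose the $a_j$ of the second half so that it contributes $v_k-k/E$, with $v_k$ an integer. Both $u_k$ and $v_k$ are $O(n^3)$. So $(u_k,v_k)$ takes one value $(u,v)$ on a set $\cK$ of size $\Omega(E/n^6)$. Put $\tau:=u+v$. Then $2\le\tau\le3n^3$.

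For $k,k'\in\cK$, let $b^{k,k'}$ be given by \eqref{construct}, with the choice for $k$ in the first half and the choice for $k'$ in the second. Its first $h$ entries depend only on $k$, and the others only on $k'$. By Lemma \ref{lem:construct}, $f(T)=(k-k')/E$ and $f(T-1)>0$, so this is a valid instance. By \eqref{path} and Lemma \ref{lem:path}, the last entry of $x(t)$ is positive for $0\le t<T$ and zero for $t\ge T$. Hence $x_n^*=0$ if and only if $k\ge k'$.

Suppose that $k<k'$, and that the runs on $b^{k,k}$ and $b^{k',k'}$ have the same memory contents at all $p$ crossings between positions $h$ and $h+1$. The run on $b^{k,k'}$ then follows the first run on the first $h$ entries and the second run on the others. It answers that $x_n^*=0$, which is wrong. Thus $2^{ps}\ge|\cK|$, and \eqref{landau} gives the claim.
\end{proof}

\section{Random test problems}\label{sec:random}

The experiments in \cite{LL} use sorted absolute Gaussians as weights, a Gaussian vector $b$ with standard deviation $\sigma$, and $\tau=\beta\kappa_\lambda(b)$. We consider an integer version of this model. Let $\xi,\zeta\in C$ be the sorted absolute values of two independent standard Gaussian vectors in $\Re^n$, and set
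\begin{equation}\label{model}
\lambda_i:=\lceil n^4\xi_i\rceil,\qquad b_i:=\lceil\sigma\zeta_i\rceil,\qquad\tau:=\lceil\beta\inprod{\lambda}{b}\rceil .
\end{equation}
The rounding of $b$ is not part of those experiments. It creates ties, and our proof uses them.

\begin{theorem}\label{thm:random}
There is an absolute constant $c>0$ with the following property. Fix $\beta\in(0,1)$, and let $n^{1/3}\le\sigma=o(\sqrt n)$. Then w.h.p.\ \eqref{model} is an integer instance for which $t^*$ and all nonzero entries of $x^*$ have denominators at least $e^{c\sigma}$.
\end{theorem}

For $\sigma=\sqrt n/\ln n$, this gives $n^{1/2-o(1)}$ bits, so the exponent is the same as in the worst case. Call $L_j:=\{i\mid b_i=j\}$ the $j$th \emph{level}, and put $J:=\mathbb Z\cap[\sigma,2\sigma]$ and $X:=n/\sigma$. The following estimates are proved in the Appendix.

\begin{lemma}\label{lem:gauss}
If $n^{1/3}\le\sigma=o(\sqrt n)$, then the following hold w.h.p.
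\begin{enumerate}
\item[(i)] $\max_i|\xi_i-\zeta_i|=o(1)$, and $\max\{\sigma|\xi_i-\zeta_i|\mid\zeta_i\le4\}=o(1)$.
\item[(ii)] Uniformly for $1\le j\le4\sigma$, the level $L_j$ is nonempty and $\sigma\bar\zeta_{L_j}=j-\frac12+o(1)$.
\item[(iii)] The sizes $|L_j|$ with $j\in J$ include at least $c_1\sigma/\ln n$ distinct primes in $[X/5,2X/5]$, where $c_1>0$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:random}]
We show that, outside an event of vanishing probability, $t^*$ is very unlikely to equal any given number. We then sum over all fractions with small denominator. Write $t=\theta\sigma/n^4$.

\emph{Step 1: the location of $t^*$.} W.h.p., $\norm\lambda^2=(1+o(1))n^9$, and Lemma \ref{lem:gauss}(i) gives $\norm{b-\sigma\lambda/n^4}=o(\sigma\sqrt n)$. Since $\Pi_C$ is nonexpansive,
\[
\inprod{\lambda}{x(t)}=(1-\theta+o(1))\sigma n^5\quad(0\le\theta\le1),\qquad\tau=(\beta+o(1))\sigma n^5 .
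\]
So $0<\tau<\inprod\lambda b\le n^6$, and $t^*$ corresponds to some $\theta\in(0,1-\beta/2]$. In particular, $0<t^*<1$.

\emph{Step 2: the levels indexed by $J$ are blocks of $x^*$.} For a nonempty level, put $z_j(t):=j-t\bar\lambda_{L_j}$. By Lemma \ref{lem:gauss}(i) and (ii), uniformly for $0\le\theta\le1-\beta/2$,
\[
z_j(t)=\begin{cases}(1-\theta)j+\theta/2+o(1),&j\le4\sigma,\\ (1-\theta)j+o(\sigma),&j>4\sigma.\end{cases}
\]
For $j\in J$, it follows that $z_j(t)>0$, and that $z_j(t)-z_{j'}(t)$ has the sign of $j-j'$ for every other nonempty level $j'$. By Lemma \ref{lem:path}, each block of $x(t)$ is a union of levels, and its value is a weighted mean of their values $z_{j'}(t)$. Hence no $L_j$ with $j\in J$ meets a neighboring block or reaches zero by time $t^*$.

Let $I^+$ and $I^-$ be the sets of indices before and after these levels. Define
\[
F(t):=\sum_{I\in\{I^+,I^-\}}\inprod{\lambda_I}{\Pi_C(b_I-t\lambda_I)},
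\]
where subscripts denote subvectors and $C$ has the appropriate dimension. Condition \eqref{kkt} holds with equality at the ends of blocks. It therefore shows that $x^*_I=\Pi_C(b_I-t^*\lambda_I)$ for $I=I^\pm$. Thus w.h.p.\ the number $t=t^*$ satisfies
\begin{equation}\label{event}
t\sum_{j\in J}\frac{\lambda(L_j)^2}{|L_j|}=F(t)+k
\end{equation}
for the integer $k=\sum_{j\in J}j\lambda(L_j)-\tau$, and $|k|\le n^6$.

\emph{Step 3: the probability of \eqref{event} for fixed $t>0$ and $k$.} Condition on a vector $\zeta$ satisfying Lemma \ref{lem:gauss}(ii) and (iii), and let $\cP$ be the set of primes in (iii). For each $p\in\cP$, pick a level $L^p$ of size $p$ with index in $J$. Pick also an index $i_p\in L^p$ that is neither its first nor its last. Condition further on all $\xi_i$ other than the $\xi_{i_p}$.

No two of the indices $i_p$ are adjacent. So the $\xi_{i_p}$ are conditionally independent, with densities proportional to $e^{-u^2/2}$ on the intervals $(\xi_{i_p+1},\xi_{i_p-1})$. W.h.p.\ all these intervals lie in $[0,3]$, by Lemma \ref{lem:gauss}(i). W.h.p.\ they also have length at least $n^{-3}$, by a union bound over pairs of sample points. Both properties depend only on the conditioned variables, and we assume them. Then $n^4\xi_{i_p}$ has a density within a constant factor of uniform on an interval of length at least $n\ge p$. Hence $\lambda(L^p)$ falls in any given class modulo $p$ with probability $O(1/p)$.

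The conditioning fixes $F(t)$ and the terms of \eqref{event} from the levels that were not picked. So \eqref{event} prescribes the value of $\sum_{p\in\cP}\lambda(L^p)^2/p$. Since the primes are distinct, this value determines $\lambda(L^p)^2$ modulo $p$ for each $p$. That leaves at most two classes for $\lambda(L^p)$. The conditional probability of \eqref{event} is therefore at most
\[
\big(O(1)/X\big)^{|\cP|}\le e^{-c_2\sigma}
\]
for an absolute constant $c_2>0$, because $X\ge\sqrt n$ and $|\cP|\ge c_1\sigma/\ln n$.

\emph{Step 4: a union bound.} Put $R:=e^{c_2\sigma/3}$. At most $R^2$ fractions in $(0,1)$ have denominator at most $R$. Hence
\[
\Pr\big(\den(t^*)\le R\big)\le o(1)+R^2(2n^6+1)e^{-c_2\sigma}=o(1).
\]
Finally, if $i$ lies in a block $G$ of $x^*$, then $t^*=(b(G)-|G|x_i^*)/\lambda(G)$. W.h.p.\ $1\le\lambda(G)\le n^6$ for all $G$, so $\den(x_i^*)\ge R/n^6$. The theorem holds with $c=c_2/4$.
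\end{proof}

\section{Conclusion}

For every integer weight vector, we determined the worst-case denominators of the OWL1 projection and the worst-case termination radius of {\sc Ssn}, up to polynomial factors. Even for polynomially bounded integer data, the neighborhoods in \cite{LL} cannot be guaranteed to have inverse polynomial size. Nevertheless, {\sc Ssn} lists the exact solution at nearly optimal worst-case bit cost. These bounds concern exact solutions and exact supports, and they do not restrict approximation to a fixed tolerance. We have not determined the typical denominators when $b$ is rounded so finely that it has no ties.

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:path}.}
We have $x(0)=b$. Suppose that $x(t)$ has a nonempty pattern $\cG$. Since $\lambda\in C$, the partial sums of $H_\cG\lambda-\lambda$ are nonpositive and vanish at the ends of blocks. By \eqref{kkt}, $x(t+s)=x(t)-sH_\cG\lambda$ for all $s\ge0$ for which the right side lies in $C$.

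The first entry of $H_\cG\lambda$ is positive. So there is a first later time at which two adjacent blocks $G,G'$ reach the same value, or the last block $G$ reaches zero. This time is
\[
\frac{|G'|\,b(G)-|G|\,b(G')}{|G'|\,\lambda(G)-|G|\,\lambda(G')}\qquad\text{or}\qquad\frac{b(G)}{\lambda(G)},
\]
respectively. For integer data its denominator is at most $n^2\lambda_1$. The number of blocks drops at this time, and we repeat the argument until $x(t)=0$. By \eqref{kkt}, $x(t)$ then stays zero. The range of $H_\cG$ shrinks at each breakpoint, so $M(t)$ is nonincreasing. By \eqref{affine}, the continuous function $f$ has right derivative $-M(t)$, and it is therefore convex. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem:gauss}.}
Let $Q(u):=\Pr(|Z|>u)$ for a standard Gaussian $Z$. We write $O_P$ for bounds in probability.

(i) The numbers $Q(\xi_i)$ are uniform order statistics, and so are the $Q(\zeta_i)$. We use two standard facts \cite{SW}:
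\[
\max_i|Q(\xi_i)-i/n|=O_P(n^{-1/2}),\qquad\max_i|\ln(nQ(\xi_i)/i)|=O_P(1).
\]
The first is Kolmogorov's bound. The second follows from the strong law of large numbers, on writing uniform order statistics as ratios of partial sums of exponential variables. Since $|Q'|$ is bounded below on bounded intervals, the first fact gives $\max\{|\xi_i-\zeta_i|\mid\zeta_i\le K\}=O_P(n^{-1/2})$ for each fixed $K$. Taking $K=4$ proves the second claim. Since $(-\ln Q)'(u)\ge u$, the second fact gives $Y:=\max_i|\xi_i^2-\zeta_i^2|=O_P(1)$. Now $|\xi_i-\zeta_i|\le Y/K$ whenever $\zeta_i>K$. As $K$ is arbitrary, the first claim follows.

(ii) Each of these levels has expected size $\Omega(X)$, and $X\ge\sqrt n$. By Chernoff's bound, w.h.p.\ they all have size $\Omega(X)$. Condition on the level of each point of the unsorted sample. The points in level $j$, multiplied by $\sigma$, are then independent with density $1+O(1/\sigma)$ on $(j-1,j]$. Hoeffding's inequality and a union bound give the claim.

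(iii) First let the sample size be Poisson with mean $n$. The level sizes are then independent Poisson variables with means $\mu_j=n(Q((j-1)/\sigma)-Q(j/\sigma))$. Let $n$ be large. As $j$ runs through $J$, these means decrease from above $0.48X$ to below $0.11X$. Each step is at most $X/\sigma$, which is at most $\sqrt X$ because $\sigma\ge n^{1/3}$.

For a prime $p\in[X/5,2X/5]$, at least $\sigma/\sqrt X$ indices $j\in J$ therefore satisfy $|\mu_j-p|\le\sqrt X$. By Stirling's formula, each has $\Pr(|L_j|=p)=\Omega(X^{-1/2})$. Since $\sigma\le X$, the prime $p$ occurs as a level size with probability $\Omega(\sigma/X)$. The interval contains $\Omega(X/\ln n)$ primes, so the expected number that occur is $\Omega(\sigma/\ln n)$.

Changing one level size changes this number by at most one. By the bounded differences inequality \cite{McD}, the number falls below half its mean with probability $\exp(-\Omega(\sigma/\ln^2n))$. Conditioning on the sample size being $n$ multiplies this probability by $O(\sqrt n)$, so it still tends to zero. \qed

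\begin{thebibliography}{99}
\bibitem{Bogdan} M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. J. Cand\`es, \emph{SLOPE---adaptive variable selection via convex optimization}, Ann. Appl. Stat., 9 (2015), pp. 1103--1140.
\bibitem{Chrobak} M. Chrobak, \emph{Finite automata and unary languages}, Theoret. Comput. Sci., 47 (1986), pp. 149--158.
\bibitem{Condat} L. Condat, \emph{Fast projection onto the simplex and the $\ell_1$ ball}, Math. Program., 158 (2016), pp. 575--585.
\bibitem{Davis} D. Davis, \emph{An $O(n\log(n))$ algorithm for projecting onto the ordered weighted $\ell_1$ norm ball}, arXiv:1505.00870, 2015.
\bibitem{Landau} E. Landau, \emph{\"Uber die Maximalordnung der Permutationen gegebenen Grades}, Arch. Math. Phys. (3), 5 (1903), pp. 92--103.
\bibitem{LL} Q. Li and X. Li, \emph{Fast projection onto the ordered weighted $\ell_1$ norm ball}, arXiv:2002.05004, 2020.
\bibitem{McD} C. McDiarmid, \emph{On the method of bounded differences}, in Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148--188.
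\bibitem{MMG} J. Moondra, H. Mortagy and S. Gupta, \emph{Reusing combinatorial structure: faster iterative projections over submodular base polytopes}, in Advances in Neural Information Processing Systems 34, 2021.
\bibitem{Radzik} T. Radzik, \emph{Newton's method for fractional combinatorial optimization}, in Proc. 33rd IEEE Symposium on Foundations of Computer Science, 1992, pp. 659--669.
\bibitem{RC} J. Roth and Y. Cui, \emph{On $O(n)$ algorithms for projection onto the top-$k$-sum sublevel set}, arXiv:2310.07224, 2023.
\bibitem{SW} G. R. Shorack and J. A. Wellner, \emph{Empirical Processes with Applications to Statistics}, Wiley, 1986.
\bibitem{WD} H. Wu and L. Ding, \emph{Efficient projection onto the intersection of structured polyhedra and a hyperplane}, arXiv:2612.08427, 2026.
\bibitem{ZF} X. Zeng and M. A. T. Figueiredo, \emph{The ordered weighted $\ell_1$ norm: atomic formulation, projections, and algorithms}, arXiv:1409.4271, 2014.
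\end{thebibliography}

\end{document}
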